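# When the Equivalence Between Sparse Approximation and Support Vector Machines Survives Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Girosi showed that, on noiseless data, Support Vector Machine (SVM) regression solves an $L_1$-penalized approximation problem in a Reproducing Kernel Hilbert Space. He asked which assumptions on the noise preserve this equivalence. We answer the question in the large sample limit, for a continuous kernel on a compact domain, i.i.d. inputs, independent i.i.d. additive noise, and deterministic choices of the SVM parameters.

An SVM trained on noisy data can be tuned to minimize asymptotically the sparse approximation cost of the *clean* target, for all kernels and targets, if and only if the interquantile range of the noise satisfies an explicit condition. The condition holds whenever all exponential moments are finite, and fails for Laplace and Student noise. A second necessary and sufficient condition determines when the two fitted functions agree in the limit. For Gaussian noise and $l$ data points, the best achievable worst-case excess cost, over a class of models with polynomially regular input distributions, has order $\log\log l/\sqrt{\log l}$.

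## 1 Introduction

Support Vector regression (Vapnik, 1995) and Basis Pursuit De-Noising (Chen, Donoho and Saunders, 1998) both represent a function by a subset of the available basis functions. Girosi (1997) proved that they lead to the same quadratic program when the approximation error is measured in the norm of a Reproducing Kernel Hilbert Space (RKHS) and the data are noiseless. With noise, the sparse approximation cost can no longer be computed from the data. His appendix C offers a formal argument that the SVM box constraint might compensate for this, and leaves open what must be assumed about the noise.

Several later papers are related. Evgeniou, Pontil and Poggio (2000) review the connection within regularization theory, and Szabó and Lőrincz (2006) extend it to component-wise insensitivity parameters. Jaggi (2013) gives reductions between the Lasso and SVM classifiers. Pontil, Mukherjee and Girosi (2000) find a noise model for which the insensitive loss has a likelihood interpretation. On the statistical side, Schölkopf et al. (2000) relate the tube width to the fraction of points outside the tube, Steinwart and Christmann (2008) count support vectors under noise, and Rieger and Zwicknagl (2009) bound the error with respect to the target. To our knowledge, no earlier work determines when an SVM trained on noisy data solves the sparse approximation problem of the clean target.

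Girosi's equivalence has two parts: the techniques solve the same problem, and they return the same function. Under noise these become different properties, and we characterize both, in the asymptotic setting described in the abstract. No moment, symmetry or density assumption is imposed on the noise in advance. The noiseless theorem is a special case of our basic inequality. One of our conditions is Gnedenko's (1943) condition for the stability of sample extremes, and it governs the SVM without a box constraint. We show that the box constraint strictly enlarges the class of admissible noise laws.

Sections 2 and 3 set up the two techniques. Section 4 derives the equivalence and states the results, and section 5 collects some remarks. Appendix A proves the converse for the cost, appendix B treats the fitted functions, and appendix C proves the rate.

## 2 Support Vector Machines on Noisy Data

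A *model* consists of:

- a compact metric space $X$ and a Borel probability measure $\rho$ with full support;
- a continuous positive semi-definite kernel $K$ with $K(x;x)\le1$, whose RKHS $\mathcal H$ has norm $\|\cdot\|$;
- a target $f\in\mathcal H$.

We write $K_x=K(\cdot\,;x)$. The reproducing property gives $\sup|g|\le\|g\|$. The data are
$$y_i=f(x_i)+\delta_i,\qquad i=1,\dots,l,$$
where the $x_i$ are i.i.d. with law $\rho$, and the $\delta_i$ are i.i.d. copies of a real random variable $\delta$, independent of the inputs. For $\mathbf a\in\mathbb R^l$ let $g_{\mathbf a}=\sum_i a_iK_{x_i}$. The SVM with tube half-width $\tau\ge0$ and box parameter $0<C\le\infty$ is the following program.

**Problem 2.1** *Minimize*
$$J[\mathbf a]=\tfrac12\|g_{\mathbf a}\|^2-\mathbf y\cdot\mathbf a+\tau\|\mathbf a\|_1$$
*subject to $\sum_i a_i=0$ and $|a_i|\le C$.*

Let $\hat{\mathbf a}$ be any measurably selected solution and $\hat g=g_{\hat{\mathbf a}}$. The Kuhn-Tucker conditions provide an offset $b$ such that the residuals $r_i=y_i-\hat g(x_i)-b$ satisfy
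$$\begin{aligned}\hat a_i>0&\Rightarrow r_i\ge\tau, &\qquad \hat a_i<C&\Rightarrow r_i\le\tau,\\ \hat a_i<0&\Rightarrow r_i\le-\tau, & \hat a_i>-C&\Rightarrow r_i\ge-\tau.\end{aligned}\tag{1}$$
For finite $C$, the pair $(\hat g,b)$ minimizes $\frac12\|g\|^2+C\sum_i|y_i-g(x_i)-b|_\tau$, where $|r|_\tau=\max(|r|-\tau,0)$. Every minimizer has the same function $\hat g$.

A *tuning* is a deterministic sequence $(C_l,\tau_l)$. Limits of random variables are taken in probability, and "with high probability" means with probability tending to one. We often use Chernoff's bound: a binomial variable with mean $\mu>0$ exceeds $\mu/2$ with probability at least $1-e^{-\mu/8}$.

## 3 Sparse Approximation

Fix a sparsity parameter $\epsilon>0$. Girosi's version of Basis Pursuit De-Noising is:

**Problem 3.1** *Minimize*
$$E[\mathbf a]=\tfrac12\|f-g_{\mathbf a}\|^2+\epsilon\|\mathbf a\|_1$$
*subject to $\sum_i a_i=0$.*

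He derives the constraint from a zero mean assumption, whereas we impose it directly. Let $\mathbf a^\circ$ be a solution and $g^\circ=g_{\mathbf a^\circ}$. Comparison with $\mathbf a=0$ gives
$$\|f-g^\circ\|\le\|f\|,\qquad\|\mathbf a^\circ\|_1\le A_0:=\|f\|^2/(2\epsilon).$$

For any $g\in\mathcal H$, any $b\in\mathbb R$ and any feasible $\mathbf a$, the reproducing property gives, with $u=f-g-b$,
$$E[\mathbf a]=\tfrac12\|f\|^2-\tfrac12\|g\|^2+\tfrac12\|g_{\mathbf a}-g\|^2+\sum_i\big(\epsilon|a_i|-a_iu(x_i)\big).\tag{2}$$
Take $g=g^\circ$, and let $b$ be the multiplier of the constraint. By the Kuhn-Tucker conditions, each term of the last sum is nonnegative and vanishes at $\mathbf a^\circ$. Hence
$$E[\mathbf a^\circ]=\tfrac12\|f\|^2-\tfrac12\|g^\circ\|^2,\qquad E[\mathbf a]-E[\mathbf a^\circ]\ge\tfrac12\|g_{\mathbf a}-g^\circ\|^2.\tag{3}$$

We also need the limit of $g^\circ$. Write $\operatorname{osc}u=\max u-\min u$ and
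$$\mathcal G=\{g\in\mathcal H:\operatorname{osc}(f-g)\le2\epsilon\}.$$
This set is closed and convex and contains $f$. Let $g^*$ be its element of least norm. Define $\mathcal G_l$ in the same way, taking the oscillation over $x_1,\dots,x_l$ only. Then $g^\circ\in\mathcal G_l$, and (2) and (3) give
$$\|g-g^\circ\|^2\le\|g\|^2-\|g^\circ\|^2\qquad\text{for all }g\in\mathcal G_l.$$
The sets $\mathcal G_l$ decrease, almost surely to $\mathcal G$. So the functions $g^\circ$ form a Cauchy sequence, whose limit lies in $\mathcal G$ and has norm at most $\|g^*\|$. Therefore, almost surely,
$$g^\circ\to g^*,\qquad E[\mathbf a^\circ]\to E^*:=\tfrac12\|f\|^2-\tfrac12\|g^*\|^2.\tag{4}$$

## 4 An Equivalence in the Presence of Noise

The SVM sees only the noisy values $y_i$. We evaluate its coefficients with the cost of the clean target:
$$\Delta_l=E[\hat{\mathbf a}]-E[\mathbf a^\circ].$$
A tuning gives *equivalence in cost* if $\Delta_l\to0$, and *equivalence in solution* if $\|\hat g-g^\circ\|\to0$. Both quantities are set to $+\infty$ if Problem 2.1 has no solution, which can happen only when $C=\infty$.

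By (3), equivalence in cost implies equivalence in solution. It then also implies $\|\hat{\mathbf a}\|_1-\|\mathbf a^\circ\|_1\to0$.

### 4.1 Equivalence in cost

Choose two levels $e_-\le e_+$ and set $\tau=\epsilon+(e_+-e_-)/2$. When $\sum_ia_i=0$, the positive and negative parts $\mathbf a^\pm$ have the same total weight. It follows that
$$J[\mathbf a]=E[\mathbf a]-\tfrac12\|f\|^2+\sum_i n_i(a_i),\qquad n_i(t)=t^+(e_+-\delta_i)+t^-(\delta_i-e_-).\tag{5}$$

Let $O=\{i:\delta_i\notin[e_-,e_+]\}$ be the set of outliers. Put $\theta=C|O|$, with $\theta=0$ if $O$ is empty. For $i\notin O$ the extra penalty $n_i$ is nonnegative, and it is small for a coefficient of the right sign when $\delta_i$ is near an edge of the interval. Given $\eta\ge0$, call $i\notin O$ an *upper point* if $\delta_i\ge e_+-\eta$, and a *lower point* if $\delta_i\le e_-+\eta$.

**Lemma 4.1** *Suppose that $\theta<\infty$, and that the indices are partitioned into groups within which $\|K_{x_i}-K_{x_j}\|\le h$. Suppose that each group has at least $k\ge1$ upper points and at least $k$ lower points, where $Ck\ge A_0/2+\theta$. Then Problem 2.1 has a solution, and every solution satisfies*
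$$\Delta_l\le\|f\|\beta+\tfrac12\beta^2+2\epsilon\theta+\eta(A_0+\theta),\qquad\beta=hA_0+2\theta.$$

*Proof.* For finite $C$, a solution exists by compactness. For $C=\infty$, the set $O$ is empty and (5) shows that $J$ is coercive.

We construct a competitor $\mathbf a'$. For each group $G$ let $c_G=\sum_{i\in G}a_i^\circ$. From one of these numbers subtract $t=\sum_{i\in O}\hat a_i$, noting that $|t|\le\theta$. The resulting numbers $c'_G$ satisfy
$$\sum_Gc'_G=-t,\qquad|c'_G|\le A_0/2+\theta,\qquad\sum_G|c'_G|\le\|\mathbf a^\circ\|_1+\theta.$$
Set $a'_i=\hat a_i$ on $O$. In each group, divide $c'_G$ equally among $k$ upper points if it is positive, and among $k$ lower points otherwise. Set the remaining coefficients to zero.

The vector $\mathbf a'$ is feasible, and $\|\mathbf a'\|_1\le\|\mathbf a^\circ\|_1+2\theta$. Moving the weights of $\mathbf a^\circ$ within their groups changes $g^\circ$ by at most $hA_0$ in norm. The outliers and the correction $t$ contribute at most $\theta$ each. Thus $\|g_{\mathbf a'}-g^\circ\|\le\beta$, and
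$$E[\mathbf a']\le E[\mathbf a^\circ]+\|f\|\beta+\tfrac12\beta^2+2\epsilon\theta.$$
Now use (5) in the inequality $J[\hat{\mathbf a}]\le J[\mathbf a']$. The terms with $i\in O$ cancel, however large their noise is. We obtain
$$E[\hat{\mathbf a}]-E[\mathbf a']\le\sum_{i\notin O}n_i(a'_i)\le\eta(A_0+\theta).\qquad\square$$

For noiseless data, take $e_\pm=0$, singleton groups and $C=\infty$. Then $h=\eta=\theta=0$ and $\Delta_l=0$, which is Girosi's conclusion.

To apply the lemma to random noise, let $Q(t)=\inf\{s:P(\delta\le s)\ge t\}$. We may write $\delta_i=Q(U_i)$, with the $U_i$ independent and uniform on $(0,1)$. The *interquantile range*
$$R(p)=Q(1-p)-Q(p),\qquad0<p\le\tfrac12,$$
is nonincreasing in $p$.

Given $h\in(0,1]$, compactness provides a finite Borel partition of $X$ into cells on which $\|K_x-K_{x'}\|\le h$. After null cells are discarded, each cell has measure at least some $v>0$. Choose $q\le1/2$ and $W\ge2$, and set
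$$p=q/W,\qquad e_-=Q(p),\qquad e_+=Q(1-p),\qquad\eta=R(p)-R(q).$$
An index with $U_i\in[1-q,1-p]$ is an upper point, and one with $U_i\in[p,q]$ is a lower point. By Chernoff's bound, every cell has at least $k=\lceil vql/4\rceil$ points of each kind, except with probability $(2/v)e^{-vql/16}$. The expected number of outliers is at most $2pl$.

The resulting SVM parameters are
$$\tau=\epsilon+\tfrac12R(p),\qquad C=\frac1{l\sqrt{pq}}.\tag{6}$$
With this choice $Ck\ge v\sqrt W/4$. By Markov's inequality, $\theta\le W^{-1/4}$ except with probability $2W^{-1/4}$. So, provided $v\sqrt W\ge2A_0+4$, Lemma 4.1 gives
$$P\Big(\Delta_l>c\,\big[R(p)-R(q)+h+W^{-1/4}\big]\Big)\le\frac2ve^{-vql/16}+2W^{-1/4}.\tag{7}$$
Here $c$ depends only on $\epsilon$ and an upper bound for $\|f\|$. With the same $\tau$ and with $C=\infty$, it gives
$$P\Big(\Delta_l>c\,\big[R(p)-R(q)+h\big]\Big)\le\frac2ve^{-vql/16}+2pl.\tag{8}$$

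These bounds suggest two conditions on the noise:
$$\inf_{0<q\le1/4}\big[R(q/W)-R(q)\big]=0\quad\text{for every }W>1,\tag{T}$$
$$\lim_{q\to0}\big[R(q/2)-R(q)\big]=0.\tag{T$_\infty$}$$

Under (T), choose $q_n\le1/4$ with $R(q_n/n)-R(q_n)\le1/n$. Use (6) with $W=n$ and $q=q_n$, where $n=n(l)\to\infty$ so slowly that $lq_{n(l)}\to\infty$. This tuning does not depend on the model. Since $h$ is arbitrary in (7), $\Delta_l\to0$.

Under (T$_\infty$), choose $V_l\to\infty$ so slowly that $V_l/l\to0$ and $R(1/(V_ll))-R(V_l/l)\to0$. Then (8), with $p=1/(V_ll)$ and $q=V_l/l$, gives $\Delta_l\to0$ with $C=\infty$.

Appendix A shows that both conditions are necessary, and we arrive at the main result.

**Statement 4.1** *Fix $\epsilon>0$ and any law of the noise.*

1. *If (T) holds, there is a tuning with finite $C_l$, depending only on $\epsilon$ and the noise law, that gives equivalence in cost in every model.*
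2. *If some tuning gives equivalence in cost in a single model with $X$ connected and $\operatorname{osc}f>2\epsilon$, then (T) holds.*
3. *For tunings with $C_l=\infty$, the same sufficiency and necessity hold with (T$_\infty$) in place of (T).*

The restriction $\operatorname{osc}f>2\epsilon$ excludes only those targets whose sparse approximation is always zero.

### 4.2 Equivalence in solution

The fitted functions may agree even when the costs do not, because the contributions of many outliers can cancel. The relevant quantity is the balance between the two sides of a tube centered at $t$:
$$\psi_\tau(t)=P(\delta>t+\tau)-P(\delta<t-\tau).$$
This function is nonincreasing in $t$. We say that the noise satisfies condition (G$_\epsilon$) if there are sequences $\tau_n\ge0$, $z_n\in\mathbb R$ and $0<M_n<\infty$ such that
$$M_n\,\psi_{\tau_n}(z_n+t)\longrightarrow\begin{cases}+\infty&t<-\epsilon,\\0&|t|<\epsilon,\\-\infty&t>\epsilon.\end{cases}\tag{G$_\epsilon$}$$
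Appendix B proves the following.

**Statement 4.2** *Fix $\epsilon>0$ and any law of the noise. A tuning that gives equivalence in solution in every model exists if and only if (G$_\epsilon$) holds. The condition is necessary even if equivalence is required only for all targets of the kernel $K(x;x')=xx'$ on $X=\{-1,1\}$, with $\rho$ uniform.*

### 4.3 The rate of the equivalence

Fix $d\ge1$ and $\kappa\ge8$. Let $\mathcal P$ be the class of models with $\|f\|\le1$ in which, for every $h\in(0,1]$, the partition of section 4.1 can be chosen with $v\ge(h/\kappa)^d$. For suitable $\kappa$, this includes a Gaussian kernel on $[0,1]^d$ with an input density bounded away from zero. Appendix C proves the following.

**Statement 4.3** *Let $0<\epsilon\le1/2$, and let the noise have density proportional to $e^{-|t|^\gamma}$, with $\gamma>1$. Put*
$$\zeta_l=\frac{\log\log l}{(\log l)^{1-1/\gamma}}.$$
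*There are positive constants $c_1,c_2$, depending only on $\epsilon,\gamma,d,\kappa$, with the following properties.*

1. *For a suitable tuning, $\sup_{\mathcal P}P(\Delta_l>c_2\zeta_l)\to0$.*
2. *For every large $l$ there is a model in $\mathcal P$ in which $P(\Delta_l>c_1\zeta_l)\ge1/4$ for every choice of $C$ and $\tau$.*

Gaussian noise is the case $\gamma=2$. A change of variance affects only the constants in the proof.

### 4.4 Examples

**Light tails.** If $\mathbb Ee^{\lambda|\delta|}<\infty$ for all $\lambda>0$, then (T) holds. Indeed, if the infimum in (T) is $c>0$ for some $W$, then $R(W^{-n}/4)\ge nc$. Hence $P(|\delta|\ge nc/2)\ge W^{-n}/4$ for all $n$, and some exponential moment is infinite. This covers bounded, Gaussian and Poisson noise.

**Exponential and heavier tails.** Suppose that $P(\delta>s+1)\ge cP(\delta>s)$ for all real $s$ and some $c\in(0,1)$. Applying this twice, starting from $s=Q(1-q)-1$, gives $Q(1-c^2q)\ge Q(1-q)+1$. So (T) fails, and the same is true under the analogous assumption on the left tail.

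For a log-concave density, the ratio $P(\delta>s+1)/P(\delta>s)$ is nonincreasing where defined, and likewise on the left. Consequently, *log-concave noise satisfies (T) exactly when all its exponential moments are finite.*

**Noise that requires the box constraint.** Bounded noise satisfies (T$_\infty$), since $R$ is then monotone and bounded. So does Gaussian noise, by (12) below. Unbounded integer-valued noise does not, since $R$ is then integer-valued and unbounded. Thus Poisson noise admits equivalence in cost with finite $C_l$, but not with $C_l=\infty$. The underlying instability of discrete maxima was studied by Anderson (1970).

**Noise for which even the solutions differ.** Suppose that the noise has a positive density $\varphi$ whose logarithm is $\Lambda$-Lipschitz. The Laplace, logistic and Student laws are of this kind. Then $-\psi'_\tau(t)=\varphi(t+\tau)+\varphi(t-\tau)$ also has a $\Lambda$-Lipschitz logarithm. The decrease of $\psi_\tau$ over $[z-2\epsilon,z+2\epsilon]$ is therefore at most $4e^{4\Lambda\epsilon}$ times its decrease over $[z-\epsilon/2,z+\epsilon/2]$. Hence (G$_\epsilon$) fails for every $\epsilon$.

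**The two notions are distinct.** Let the noise be symmetric and integer-valued, with $P(\delta=0)>0$, and let $\epsilon\le1/2$. Then (G$_\epsilon$) holds with $\tau_n=\epsilon$, $z_n=0$ and $M_n=n$. The two-sided geometric law is of this kind, and it violates (T) by the second example.

## 5 Conclusions and remarks

For i.i.d. additive noise, we have determined when a deterministically tuned SVM asymptotically solves Girosi's problem for the clean target, and when it asymptotically returns the same function. We close with some comments.

- In (6), the tube half-width is the sparsity parameter plus half an interquantile range of the noise. The box parameter lets the observations near the edges of that range carry the whole sparse solution, while the outliers carry negligible weight. This gives a precise role to the box constraint, as Girosi anticipated.

- Condition (T) involves neither the model nor $\epsilon$. If equivalence in cost is attainable for one nontrivial target on a connected domain, it is attainable for all models and all sparsity parameters.

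- The bounds (7) and (8) hold for finite samples, but the characterizations are asymptotic. The tunings use knowledge of the noise law, and parameters selected from the data are not covered.

- As in the noiseless theorem, sparsity is measured by the $L_1$ norm. We make no claim about the number of support vectors.

- The lower bound in Statement 4.3 concerns the SVM, and its input distribution depends on $l$. It does not exclude faster rates for particular models or for other estimators.

## A Necessity of the Tail Conditions

### A.1 A comparison of two regions

Let $B,B'\subset X$ be disjoint Borel sets, with measures $v$ and $v'$. Fix $\theta,A>0$ and $\omega\ge0$, and write $\hat u=f-\hat g$. Let $\mathcal E$ be the event that the SVM has a solution and
$$\sum_{x_i\in B}\hat a_i^+\le\theta,\qquad\sum_{x_i\in B'}\hat a_i^+\ge A,\qquad\hat u(x')-\hat u(x)\le\omega\quad(x\in B,\ x'\in B').$$
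Put $j=\lfloor\theta/C\rfloor+1$ and $k=\max(1,\lceil A/C\rceil)$.

**Lemma A.1** *The event $\mathcal E$ requires at least $k$ inputs in $B'$, so $P(\mathcal E)\le lv'/k$. Moreover, if $p,q\in(0,1)$ and $Q(1-p)-Q(1-q)>\omega$, then*
$$P(\mathcal E^c)\ge\Big(1-\frac{lv'q}k\Big)\,P\big(\mathrm{Bin}(l,vp)\ge j\big).$$

*Proof.* On $\mathcal E$, at least $k$ inputs in $B'$ have a positive coefficient. This proves the first assertion. Also, fewer than $j$ inputs in $B$ have coefficient $C$.

Let $N$ count the indices with $x_i\in B$ and $U_i\ge1-p$. Let $N'$ count those with $x_i\in B'$ and $U_i>1-q$. Suppose that $\mathcal E$ occurs together with $N\ge j$ and $N'<k$. Then there are indices $i,i'$ with
$$x_i\in B,\quad\hat a_i<C,\quad U_i\ge1-p,\qquad x_{i'}\in B',\quad\hat a_{i'}>0,\quad U_{i'}\le1-q.$$
By (1), $r_i\le\tau\le r_{i'}$. Therefore
$$Q(1-p)\le\delta_i\le\delta_{i'}+\omega\le Q(1-q)+\omega,$$
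a contradiction. So $P(\mathcal E^c)\ge P(N\ge j,\ N'<k)$.

Conditionally on a given index being counted by $N'$, the variable $N$ is $\mathrm{Bin}(l-1,vp)$. Hence $\mathbb E[N'1_{\{N\ge j\}}]\le lv'q\,P(N\ge j)$, and Markov's inequality finishes the proof. $\square$

The proof uses only that $\delta_i=Q(U_i)$ with $Q$ nondecreasing.

### A.2 Proof of the converses in Statement 4.1

Suppose that $X$ is connected, $\operatorname{osc}f>2\epsilon$ and $\Delta_l\to0$. Then $g^*\ne0$. Also $\operatorname{osc}(f-g^*)=2\epsilon$, since otherwise $g^*$ could be shrunk within $\mathcal G$. Choose $b^*$ so that $u^*=f-g^*-b^*$ has range $[-\epsilon,\epsilon]$.

By (4), $E[\hat{\mathbf a}]\to E^*$. Identity (2), with $g=g^*$ and $b=b^*$, then gives
$$\|\hat g-g^*\|\to0,\qquad\sum_i\big(\epsilon|\hat a_i|-\hat a_iu^*(x_i)\big)\to0,\tag{9}$$
and every term of the sum is nonnegative.

Fix $W>1$ and $0<\eta<\epsilon$. Let
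$$B=\{x:\epsilon-2\eta<u^*(x)<\epsilon-\eta\},\qquad B'=X\setminus B.$$
The set $B$ is open, and it is nonempty by connectedness, so $v=\rho(B)>0$. Set
$$A=\|g^*\|/4,\qquad\theta=\frac{Av}{16W},\qquad\omega=3\eta.$$
By (9), $\sum_{x_i\in B}\hat a_i^+\to0$, and $\hat u-b^*\to u^*$ uniformly. Moreover,
$$\sum_i\hat a_i^+=\tfrac12\|\hat{\mathbf a}\|_1\ge\tfrac12\|\hat g\|\to2A.$$
Thus $P(\mathcal E)\to1$. In particular, $k\le l$ for large $l$.

Take $q_l=k/(4l)\le1/4$ and $p=q_l/W$. The binomial variable in Lemma A.1 has mean $\mu=vk/(4W)$. Either $j=1$, or
$$j\le2\theta/C\le2\theta k/A=\mu/2.$$
In both cases Chernoff's bound applies. If $Q(1-p)-Q(1-q_l)>3\eta$, the lemma gives
$$P(\mathcal E^c)\ge\tfrac34\big(1-e^{-v/(32W)}\big),$$
which is impossible for large $l$. Since $q_l$ depends on neither $\eta$ nor $W$, we conclude that
$$Q(1-q_l/W)-Q(1-q_l)\to0.$$

Now apply the same argument to $-f$, $-\hat{\mathbf a}$ and $-\delta_i=\tilde Q(1-U_i)$, where $\tilde Q(t)=-Q(1-t)$. The number $A$ is unchanged, and hence so is $q_l$. We obtain $Q(q_l)-Q(q_l/W)\to0$. Adding the two limits,
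$$R(q_l/W)-R(q_l)\to0\qquad\text{for every }W>1,$$
which implies (T).

If $C_l=\infty$, then $q_l=1/(4l)$. For $q\in[q_l/2,q_l]$ we have $R(q/2)-R(q)\le R(q_l/4)-R(q_l)$. These intervals cover all small $q$, so (T$_\infty$) follows. $\square$

## B Proof of Statement 4.2

### B.1 Sufficiency

We use the standard device of averaging the loss over the noise. Define
$$L_n(u)=M_n\,\mathbb E\big[\,|\delta-z_n+u|_{\tau_n}-|\delta-z_n|_{\tau_n}\big]=\int_0^uM_n\psi_{\tau_n}(z_n-t)\,dt.$$
The expression inside the expectation is bounded by $|u|$, so no moments are needed. Each $L_n$ is convex. By (G$_\epsilon$):

- $L_n\to0$ uniformly on compact subsets of $(-\epsilon,\epsilon)$;
- $L_n(u)\ge-o(1)|u|$, uniformly in $u$;
- $L_n\to\infty$ uniformly on $\{|u|\ge\epsilon+\eta\}$, for each $\eta>0$.

Choose $n=n(l)\to\infty$ so slowly that $M_n/\sqrt l\to0$. Use $C=M_n/l$ and $\tau=\tau_n$. After a shift of the offset and the subtraction of a constant, the SVM minimizes the convex functional
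$$H_l(g,b)=\tfrac12\|g\|^2+\frac{M_n}l\sum_i\Big(|\delta_i-z_n+f(x_i)-g(x_i)-b|_{\tau_n}-|\delta_i-z_n|_{\tau_n}\Big).$$

Let $\mathcal K=\{(g,b):\|g\|\le\|f\|+1,\ |b|\le2\|f\|+\epsilon+1\}$. For independent random signs $\xi_i$ we have $\mathbb E\|\sum_i\xi_iK_{x_i}\|\le\sqrt l$ and $\mathbb E|\sum_i\xi_i|\le\sqrt l$. So the Rademacher average of the functions $f-g-b$, with $(g,b)\in\mathcal K$, is $O(l^{-1/2})$.

The expected uniform deviation of an empirical mean is at most twice the corresponding Rademacher average. Composition with 1-Lipschitz maps vanishing at zero increases that average by at most a factor of two (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Consequently,
$$\mathbb E\sup_{\mathcal K}\Big|H_l(g,b)-\tfrac12\|g\|^2-\int L_n(f-g-b)\,d\rho\Big|=O(M_n/\sqrt l)\to0.\tag{10}$$

Choose $b^*$ with $|f-g^*-b^*|\le\epsilon$ and $|b^*|\le2\|f\|$. For $0<s<1$, the pair $((1-s)g^*+sf,\ (1-s)b^*)$ belongs to $\mathcal K$ and has residual at most $(1-s)\epsilon$ in absolute value. Let $(g_l,b_l)$ minimize $H_l$ over $\mathcal K$. Comparing with these pairs for arbitrarily small $s$, we get from (10)
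$$\tfrac12\|g_l\|^2+\int L_n(f-g_l-b_l)\,d\rho\le\tfrac12\|g^*\|^2+o_P(1).$$
Hence $\|g_l\|^2\le\|g^*\|^2+o_P(1)$, and the integral is bounded above with high probability.

The functions $f-g-b$ with $(g,b)\in\mathcal K$ are equicontinuous. If one of them exceeds $\epsilon+2\eta$ in absolute value at some point, it exceeds $\epsilon+\eta$ on a ball of fixed radius. The measure of such balls is bounded below, by compactness and full support. The properties of $L_n$ therefore force
$$\sup|f-g_l-b_l|\le\epsilon(1+s_l),\qquad0\le s_l\to0.$$
Then $\tilde g_l=(g_l+s_lf)/(1+s_l)$ belongs to $\mathcal G$, and
$$\|\tilde g_l-g^*\|^2\le\|\tilde g_l\|^2-\|g^*\|^2\le o_P(1).$$
So $g_l\to g^*$, and $|b_l|\le2\|f\|+\epsilon+o_P(1)$. With high probability $(g_l,b_l)$ is interior to $\mathcal K$. By convexity it is then a global minimizer, and $g_l=\hat g$. Together with (4), this proves sufficiency.

### B.2 Necessity

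Consider the two-point model with targets $f(x)=(\epsilon+2s)x$, for rational $s>0$. We use the same inputs and noise for all these targets. Once both points have been sampled, $g^\circ(x)=2sx$. By assumption, the SVM solution $\hat g(x)=w^sx$ satisfies $w^s\to2s$.

Let $I_\pm=\{i:x_i=\pm1\}$. There are only countably many targets. By a diagonal argument we can therefore fix, for each $l$, inputs with $|I_\pm|\ge l/3$ for which all these limits hold conditionally. From now on only the noise is random.

For the target indexed by $s$, the residuals on $I_\pm$ have the form $r_i=\delta_i-m_\pm^s$, and
$$\sum_{i\in I_\pm}\hat a_i=\pm\frac{w^s}2,\qquad m_-^s-m_+^s=2(\epsilon+2s-w^s)\to2\epsilon.$$
Define the nonincreasing functions
$$S_\pm(t)=\sum_{i\in I_\pm}\big(1_{\{\delta_i>t+\tau\}}-1_{\{\delta_i<t-\tau\}}\big).$$
When $w^s>0$, conditions (1) give, term by term,
$$t>m^s_\pm\ \Rightarrow\ CS_\pm(t)\le\pm w^s/2,\qquad t<m^s_\pm\ \Rightarrow\ CS_\pm(t)\ge\pm w^s/2.\tag{11}$$
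These implications also hold for $C=\infty$, with the convention $\infty\cdot0=0$. In that case all residuals lie in $[-\tau,\tau]$, some residual in $I_+$ equals $\tau$, and some residual in $I_-$ equals $-\tau$.

For real $s>0$ put
$$Z_+(s)=\sup\{t:CS_+(t)\ge s\},\qquad Z_-(s)=\inf\{t:CS_-(t)\le-s\}.$$
Given $s,s'>0$, choose positive rationals $s_1,s_2$ with $s,s'\in(s_1,s_2)$. By (11), with high probability,
$$m_+^{s_2}\le Z_+(s)\le m_+^{s_1},\qquad m_-^{s_1}\le Z_-(s')\le m_-^{s_2}.$$
Hence $Z_-(s')-Z_+(s)\to2\epsilon$. The variables $Z_+(1)$ and $Z_-(1)$ are independent. Conditioning on a suitable value of one of them therefore yields deterministic numbers $z_l$ such that $Z_\pm(s)-z_l\to\mp\epsilon$ for every $s>0$. It follows that, for every $s>0$,
$$P\big(CS_+(z_l+t)\ge s\big)\to\begin{cases}1&t<-\epsilon,\\0&t>-\epsilon.\end{cases}$$

It remains to pass to expectations. Fix $t$, and write $S=S_+(z_l+t)$, $n=|I_+|$ and $\mu=\psi_{\tau_l}(z_l+t)$. The variable $S$ is a sum of $n$ i.i.d. variables with values in $\{-1,0,1\}$ and mean $\mu$.

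If $\mu\ge0$, each summand can be generated by taking the value $1$ with probability $\mu$, and drawing from a symmetric law otherwise. Thus $S=N+T$, where $N\sim\mathrm{Bin}(n,\mu)$ and $T$ is conditionally symmetric given $N$. In particular,
$$P(CS\ge s)\ge\tfrac12P(CN\ge s),\qquad P(CS<s)\ge\tfrac12P(CN<s).$$
If $\mu\le0$, the reflected decomposition gives $P(S\le0)\ge1/2$. Set $M_l=l\min(C_l,1)$.

*Let $t<-\epsilon$.* Then $\mu>0$ eventually, and $P(CN\ge s)\to1$ for all $s>0$. From $P(N=0)\to0$ we get $n\mu\to\infty$. From Markov's inequality we get $Cn\mu\to\infty$. Hence $M_l\mu\to\infty$.

*Let $t>-\epsilon$.* Suppose that $\min(C,1)\,n\mu\ge c>0$ along a subsequence. Chernoff's bound then gives $P(CN\ge c/2)\ge1-e^{-c/8}$, contradicting $P(CS\ge c/2)\to0$. Since $n\ge l/3$, we conclude that $\limsup M_l\mu\le0$.

The reflected argument for $S_-$ gives $M_l\mu\to-\infty$ for $t>\epsilon$, and $\liminf M_l\mu\ge0$ for $t<\epsilon$. These four limits are (G$_\epsilon$). $\square$

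## C Proof of Statement 4.3

Let $\varphi$ be the noise density, and let $T(u)=Q(1-e^{-u})$ for $u\ge\log2$. Then
$$T'(u)=\frac{P(\delta>T(u))}{\varphi(T(u))}$$
is positive and continuous. As $t\to\infty$, we have $P(\delta>t)/\varphi(t)\sim t^{1-\gamma}/\gamma$, and therefore $T(u)\sim u^{1/\gamma}$. So there are positive constants $c',c''$ with
$$c'u^{1/\gamma-1}\le T'(u)\le c''u^{1/\gamma-1},\qquad u\ge\log2.\tag{12}$$
By symmetry, $R(e^{-u})=2T(u)$.

### C.1 The upper bound

Use the tuning (6) with $q=l^{-1/2}$ and $W=(\log l)^{4d}$. Take $h=1/\log l$ and $v=(h/\kappa)^d$. Then $v\sqrt W\to\infty$, and the right side of (7) tends to zero. By (12), $R(q/W)-R(q)=O(\zeta_l)$, while $h+W^{-1/4}=o(\zeta_l)$. All these estimates are uniform over $\mathcal P$.

### C.2 The lower bound

Let $\alpha=c_0\zeta_l$, where $c_0\in(0,1]$ will be chosen below. Take
$$X=[-1,1],\qquad K(x;x')=xx',\qquad f(x)=x.$$
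Let $\rho$ be the equal mixture of the uniform law and a point mass at $1-2\alpha$. Partitions into intervals of length between $h/2$ and $h$ show that this model belongs to $\mathcal P$.

Here $g^*(x)=(1-\epsilon)x$. Writing $\hat g(x)=wx$, identity (2) becomes
$$E[\hat{\mathbf a}]-E^*=\tfrac12(w-1+\epsilon)^2+\epsilon\sum_i\big(|\hat a_i|-\hat a_ix_i\big).\tag{13}$$
The range $D$ of the inputs is $2-O_P(1/l)$, and $g^\circ$ has slope $(1-2\epsilon/D)^+$. By (3), $E[\mathbf a^\circ]-E^*=O_P(1/l)$. This quantity is at most $\epsilon\alpha/32$ with high probability, and it does not depend on $C$ or $\tau$.

If in addition $\Delta_l\le\epsilon\alpha/32$, then (13) is at most $\epsilon\alpha/16$. For large $l$, this implies
$$|w-1+\epsilon|\le\tfrac14,\qquad\sum_{x_i\le1-\alpha}\hat a_i^+\le\tfrac1{16},\qquad\sum_i\hat a_i^+\ge\tfrac w2\ge\tfrac18.$$
Also $\hat u(x)=(1-w)x$ with $|1-w|\le1$. So the event $\mathcal E$ of Lemma A.1 occurs, with
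$$B=\{1-2\alpha\},\quad B'=(1-\alpha,1],\quad v=\tfrac12,\quad v'=\tfrac\alpha4,\quad\theta=A=\tfrac1{16},\quad\omega=2\alpha.$$
For these values $j\le2k$. We now bound $P(\mathcal E^c)$ from below.

If $k>l\alpha/2$, the first assertion of the lemma gives $P(\mathcal E^c)\ge1/2$.

Otherwise take $q=k/(l\alpha)\le1/2$ and $p=8k/l=8\alpha q$. Since $p\ge1/l$, (12) gives, for large $l$,
$$Q(1-p)-Q(1-q)\ge c'(\log l)^{1/\gamma-1}\log\frac1{8\alpha}\ge\frac{c'}2\Big(1-\frac1\gamma\Big)\zeta_l.$$
Choose $c_0<c'(1-1/\gamma)/4$, so that the right side exceeds $\omega$. The binomial variable in the lemma has mean $4k\ge2j$, and $lv'q/k=1/4$. Hence
$$P(\mathcal E^c)\ge\tfrac34\big(1-e^{-1/2}\big)>0.29.$$

In both cases $P(\Delta_l>\epsilon c_0\zeta_l/32)\ge0.29-o(1)$, uniformly in $C$ and $\tau$. This is at least $1/4$ for large $l$. $\square$
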